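\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$}

\title{The Cost of a Dimension Drop in Dynamic Partial Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

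\begin{document}
\maketitle

\begin{abstract}
Dynamic partial dimension reduction lets the central subspace for the regression of $Y$ on $X$, and also its dimension $d(w)$, change with a second predictor $W\in\mR^q$ on which $X$ may depend. We study the best rate for estimating this subspace at $w=0$. The slice probabilities of $Y$ are $s$-H\"older with $s>1$, the signal at $0$ is nondegenerate, and the joint density of the predictors is only bounded above and below. Let $d(0)=d\le 2s$, and let $d(w)\le D$ elsewhere. If $D\le 2s$, or if $X$ and $W$ are independent, the minimax exponent is the usual $s/(2s+q)$. If $D>2s$, $s\le 2+D/q$, and dependence is allowed, it is the smaller number $(D+qs)/\{(q+2)(D+q)\}$. The rate is then set by the dimension of the neighbouring regressions. For $s=2$, $q=1$ and $d\le4$, the exponent $2/5$ of the existing kernel methods is attainable in this model if and only if $D\le 4$. The lower bound holds even under the linear conditional mean condition at every $w$.
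\end{abstract}

\section{Introduction}

Sufficient dimension reduction \citep{Li1991,Cook1998} replaces a predictor $X\in\mR^p$ by a few linear combinations that carry all its information about a response $Y$. In partial dimension reduction a second predictor $W\in\mR^q$ is left intact. This was introduced by \citet{Chiaromonte2002} for categorical $W$ and extended to continuous $W$ by \citet{Feng2013}. \citet{LTWY} allowed the reduction itself to move with $W$:
\begin{equation}\label{model}
Y\indep X\mid (B^\top(W)X,\,W).
\end{equation}
The smallest possible column space $\cS(w)$ of $B(w)$ is the dynamic partial central subspace, and $d(w)$ denotes its dimension.

Two freedoms distinguish their model: $X$ may depend on $W$, and $d(w)$ need not be constant. Their Model V, for instance, has $d(0)=1$ and $d(w)=2$ for $w\ne0$. For scalar $W$ they obtain the rate $n^{-2/5}$ for kernel versions of three inverse regression methods. The theory rests on assumptions about the design. These include a linear conditional mean, and two derivatives in $w$ of the density of $W$ and of the conditional moments of $X$. Under such assumptions a point where the dimension drops has the same rate as any other point.

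We ask how far the design assumptions can be removed when smoothness is required only of the law of $Y$ given $(X,W)$. Suppose that the slice probabilities are $s$-H\"older with $s>1$, that the design density is bounded above and below, and that $\cS(0)$ has a nondegenerate signal and dimension $d\le2s$. Let $d(w)\le D$ for all $w$. We find that neither freedom alone changes the exponent of the rate, while the two together can. There are three results.

First, if $D>2s$ and $s\le2+D/q$, no estimator of $\cS(0)$ has an exponent better than
\begin{equation}\label{slow}
\frac{D+qs}{(q+2)(D+q)},
\end{equation}
which is strictly below the classical $s/(2s+q)$ of \citet{Stone1980}. The side condition is automatic when $s\le2$ or $q\le2$. Second, we construct an estimator that attains the smaller of these two exponents, up to a logarithmic factor, for every fixed $p$. It needs no linearity condition, and it does not estimate the neighbouring subspaces. In particular, dependence costs nothing in the exponent when the dimension is constant. Third, when $X$ and $W$ are independent, the classical exponent is attained for every $D$.

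Earlier minimax theory for dimension reduction, such as \citet{Tan2020}, \citet{Lin2021} and \citet{Huang2023}, concerns one fixed subspace. We know of no earlier lower bound that reflects a change in $d(w)$. The closest work in technique is on rough designs. Correlated perturbations of nuisance functions are a standard source of lower bounds \citep{Robins2009,Kennedy2024}. \citet{AL2026} and \citet{HL2026} showed that a merely bounded design density slows the estimation of a variance and of a conditional treatment effect. Both use corrections on two scales, as our estimator does. The matching of density-weighted moments to a growing order, and the reweighting of a prior to cancel a normalizing constant, appear in \citet{AL2026}.

Two difficulties are particular to the present problem. The nuisance vanishes identically at $w=0$, and our lower bound needs a separate scale for each dyadic distance from $0$. Also, the dimension in \eqref{slow} belongs to unknown subspaces whose signal may be arbitrarily weak. Matching nearby observations in $\mR^{p+q}$ does not exploit this dimension.

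Section 2 formulates the problem. Section 3 gives the lower bound and Section 4 the estimators. Section 5 combines them, and Section 6 discusses what remains open. The regularity conditions and all proofs are in the Appendix.

\section{The Minimax Problem at a Dimension Drop}

We observe $n$ independent copies of $(Y,X,W)$ and write $Z_i=(X_i,W_i)$. As in inverse regression, the response has been sliced, so $Y\in\{1,\ldots,H\}$ with $H\ge2$. The predictor $X$ lies in the closed unit ball $\mB\subset\mR^p$, and $W\in[-1,1]^q$. Let $\mu_X$ and $\mu$ be the uniform probability laws on $\mB$ and on $\mB\times[-1,1]^q$. We use $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_s$ for the H\"older norm, and $\nabla$ for the gradient in $x$. The orthogonal projection onto $\cS$ is $\bP_{\cS}$.

Put $g_l(x,w)=\pr(Y=l\mid X=x,W=w)$ and $g=(g_1,\ldots,g_H)$. Since $\mB$ is convex,
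\[
\cS(w)=\Span\{\nabla g_l(x,w):x\in\mB,\ 1\le l\le H\}
\]
is the smallest subspace with $g(x,w)=g(\bP_{\cS(w)}x,w)$ for all $x$. It is thus the subspace defined by \eqref{model}.

Throughout the paper we fix $s>1$ and integers $d,D$ with
\begin{equation}\label{standing}
1\le d<p,\qquad d\le D\le p,\qquad d\le 2s.
\end{equation}
Let $\cP(d,D)$ be the class of laws satisfying conditions (R1)--(R4) of the Appendix. They say that the design density is bounded above and below, that $g$ is $s$-H\"older, that $d(0)=d$ with a signal bounded away from zero, and that $d(w)\le D$ for all $w$. The linearity condition of \citet{LTWY} is the following.
\begin{description}
\item[(A1)] $\EE(X\mid \bP_{\cS(w)}X,W=w)$ is linear in $\bP_{\cS(w)}X$.
\end{description}
We use two subclasses of $\cP(d,D)$. In $\cP_{\rm ind}(d,D)$, $X$ and $W$ are independent. In $\cP_{\rm lin}(d,D)$, $Y$ is binary, (A1) holds at every $w$, and $d(w)=D$ for every $w\ne0$. The minimax risk of a class $\cP$ is
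\[
R_n(\cP)=\inf_{\widehat\bP}\ \sup_{\cP}\ \EE\|\widehat\bP-\bP_{\cS(0)}\|.
\]
Define
\begin{equation}\label{rho}
\rho=\rho(D)=\min\left\{\frac{s}{2s+q},\ \frac{D+qs}{(q+2)(D+q)}\right\}.
\end{equation}
The second term decreases in $D$ and equals the first at $D=2s$.

Here is an informal reading of \eqref{rho}. Using the observations with $|W_i|\le h$ gives noise of order $(nh^q)^{-1/2}$. At these observations $g(x,w)-g(x,0)$ has order $h$ and involves the neighbouring directions. If the law of $W$ can change abruptly with $X$, this term has to be removed locally in $x$. That is possible only down to the resolution $b$ at which $nb^{D+q}\approx1$, and a bias $hb^{s-1}$ remains. Balancing bias and noise gives \eqref{slow}.

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters of the class, and $n$ is sufficiently large.

\section{The Lower Bound}

\subsection{Two regressions that differ by a rotation}

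Write $x'=(x_1,\ldots,x_D)$, and let $e_1,\ldots,e_p$ be the coordinate vectors. In each dimension, let $\phi$ be a smooth function with values in $[0,1]$ that equals $1$ on $\{|\cdot|\le1\}$ and $0$ on $\{|\cdot|\ge2\}$. For $0<\varepsilon\le1$ put
\begin{align*}
G(x,w)&=\frac12+c_0\Big\{x_1+\sum_{i=2}^d x_i^2+\one(D>d)\sum_{a=1}^q w_a\sum_{i=1}^D x_i^{a+2}\Big\},\\
\theta(x,w)&=c_0\,\varepsilon\,x_{d+1}\,\phi(2w/\varepsilon^{1/s}),\qquad
\cS_t=\Span(e_1+t\varepsilon e_{d+1},e_2,\ldots,e_d).
\end{align*}

\begin{prop}\label{p:family}
There are $c_0\in(0,1/2]$ and $c'>0$, depending only on $(p,q,s)$, with the following property. Let $t\in\{0,1\}$. Let $\eta$ be a function of $(x',w)$ with $\eta(\cdot,0)=0$ and $\|\eta\|_s\le c'$, and let $\eta=0$ if $D=d$. Then $g_1=G+t\theta+\eta$ takes values in $[1/4,3/4]$. The binary regression with $g_2=1-g_1$ satisfies (R2)--(R4), and it has $\cS(0)=\cS_t$ and $d(w)=D$ for $w\ne0$. If $D>d$, then $\cS(w)=\Span(e_1,\ldots,e_D)$ for $w\neq0$.
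\end{prop}

\subsection{Hiding the rotation in the neighbouring directions}\label{s:hide}

Assume $D>2s$, so that $D>d$. We choose $\eta$ and the design at random so that, given the covariates, $\eta$ cancels $\theta$ on average at most observations with $|W_i|>h$. Put
\[
\nu=(\log n)^{-2},\qquad K=\big\lceil(\log n/\log\log n)^{1/2}\big\rceil,\qquad \Lambda=\nu^{-3K-2},
\]
and define $b$, $h$ and $\varepsilon$ by
\begin{equation}\label{lowpar}
nb^{D+q}=n^{-2/K},\qquad nh^q(hb^{s-1})^2=\nu,\qquad \varepsilon=hb^{s-1}/\Lambda.
\end{equation}
A \emph{level} is an integer $m\ge1$ with $2^{m-1}h<\varepsilon^{1/s}$. There are $O(\log n)$ levels. Set $r_m=2^mh$ and $b_m=2^{-m/(s-1)}b$. Then $r_mb_m^{s-1}=\Lambda\varepsilon$. Also $r_m\le b_m$, because $r_m^s\le2^s\varepsilon\le\Lambda\varepsilon$.

An index $j=(m,a,\Delta)$ consists of a level $m$, a coordinate $a\le q$, and a cube $\Delta$ that meets $[-1,1]^D$ in a half-open grid of side $b_m$ in $\mR^D$. With $c_\Delta$ the centre of $\Delta$, define
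\begin{align*}
R_j&=\{(x,w):x'\in\Delta,\ r_m/2<|w|\le r_m,\ a\text{ is the first index with }|w_a|=|w|\},\\
T_j&=\{(x,w):|x'-c_\Delta|\le2b_m,\ h<|w|\le2b_m\},\\
\eta_j(x,w)&=\nu\,b_m^{s-1}\,w_a\,\phi\{(x'-c_\Delta)/b_m\}\,\phi(w/b_m).
\end{align*}
The sets $R_j\subset T_j$ are disjoint and cover $\{\theta\ne0,\ |w|>h\}$. We have $|\eta_j|\ge\nu\Lambda\varepsilon/2$ on $R_j$, and $\eta_j=0$ on $\{|w|>h\}\setminus T_j$.

The next proposition lets a prior treat a set containing one observation differently from a set containing several.

\begin{prop}\label{p:moment}
Let $V=1+\nu^2U$, where $U$ is binomial with parameters $K-1$ and $1/2$, and let $\chi=(-1)^UV^{-2}$. Then $1\le V\le1+\nu$, $|\chi|\le1$, and
\[
\EE(V^k\chi)=0\quad(2\le k\le K),\qquad \beta:=\EE(V\chi)/\EE(V)\ge\nu^{3K}.
\]
\end{prop}

For $t\in\{0,1\}$, let $\Pi_t$ be the following law of variables that are independent across $j$. The pair $(V_j,\chi_j)$ is a copy of $(V,\chi)$, and $\xi_j$ is an independent uniform sign. Given these, $\sigma_j$ is a sign with mean $t\chi_j\xi_j$. Put $\zeta_j=-\theta/(\beta\eta_j)$ on $R_j$ and $\zeta_j=0$ elsewhere, and define
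\begin{equation}\label{hard}
f_j=\begin{cases}V_j(1+\xi_j\zeta_j)&\text{on }T_j,\\ 1&\text{elsewhere,}\end{cases}
\qquad f=\prod_jf_j,\qquad g_1=G+t\theta+\sum_j\sigma_j\eta_j .
\end{equation}
The design has density $f/F$ with respect to $\mu$, where $F=\int f\,d\mu$. The prior we use is $\Pi_t^*$, whose density with respect to $\Pi_t$ is proportional to $F^n$.

\begin{prop}\label{p:post}
The laws \eqref{hard} belong to $\cP_{\rm lin}(d,D)$. The marginal law of $(Z_1,\ldots,Z_n)$ is the same under $\Pi_0^*$ and $\Pi_1^*$. Given $Z_1,\ldots,Z_n$, the signs $\sigma_j$ are independent. If $k_j=\#\{i:Z_i\in T_j\}$ is at most $K$, then
\[
\EE(\sigma_j\mid Z_1,\ldots,Z_n)=
\begin{cases}-t\,\theta(Z_i)/\eta_j(Z_i)&\text{if $k_j=1$ and $Z_i\in R_j$},\\ 0&\text{if $k_j\neq1$ or $R_j$ contains no observation.}\end{cases}
\]
\end{prop}

An observation in $R_j$ that is alone in $T_j$ therefore carries no trace of the rotation. Counting the other observations gives the lower bound.

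\begin{theo}\label{t:lower}
Assume \eqref{standing}, with the classes defined by (R1)--(R4).

(a) $R_n\{\cP_{\rm lin}(d,D)\cap\cP_{\rm ind}(d,D)\}\ge c\,n^{-s/(2s+q)}$.

(b) If $D>2s$ and $s\le2+D/q$, then
\[
R_n\{\cP_{\rm lin}(d,D)\}\ge n^{-\frac{D+qs}{(q+2)(D+q)}}\exp\big\{-C(\log n\,\log\log n)^{1/2}\big\}.
\]
\end{theo}

\begin{remark}\rm
The designs in part (b) have densities $1+O(1/\log n)$. The neighbouring subspace is constant and known. The subspace $\cS(w)$ is spanned by the columns of a polynomial matrix, namely $e_1+t\varepsilon e_{d+1},e_2,\ldots,e_d$ and $\|w\|^2e_{d+1},\ldots,\|w\|^2e_D$. Further smoothness of a spanning matrix therefore does not help. The designs are not smooth in $w$, so there is no conflict with the limit theorems of \citet{LTWY}. Part (b) shows that their exponent cannot be kept uniformly if their smoothness conditions on the design and the conditional moments are replaced by smoothness of the regression, even with (A1) in force.
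\end{remark}

\section{Estimation of $\cS(0)$}

\subsection{Reduction to pairwise tests}\label{s:pieces}

We cut the class into polynomially many pieces and select one by pairwise tests, in the manner of \citet{Birge2006}. Each test is linear and separates two convex sets, as in \citet{GJN2015}. The sample is divided into blocks of $2N$ observations, with $N\asymp n/\log n$. The symbols $b,h,\varepsilon$ now take new values. With $D_*=\max(D,2s)$ and a large constant $C_1$, put
\begin{equation}\label{uppar}
b=(C_1\log N/N)^{1/(D_*+q)},\quad h=(Nb^{2s-2})^{-1/(q+2)},\quad \varepsilon=hb^{s-1}=(Nh^q)^{-1/2}.
\end{equation}
Then $h\le b$, $n^{-s}\le\varepsilon\le b^s$ and $Nb^{D+q}\ge C_1\log N$.

Choose nodes $t_1=0,t_2,\ldots,t_J$ in $[-1,1]^q$ that are unisolvent for polynomials of degree less than $s$. Let $\ell=(\ell_1,\ldots,\ell_J)^\top$ be their Lagrange polynomials. For each law in the class choose $D$-dimensional subspaces $U_j\supset\cS(bt_j)$.

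Partition the two Grassmannians, of dimensions $d$ and $D$, into polynomially many cells of diameter at most $n^{-s}$, measured between projections. By the Arzel\`a--Ascoli theorem, the possible fields $\nabla g(\cdot,0)$ can be partitioned into finitely many cells of uniform diameter at most $\kappa/4$ in each component, where $\kappa$ is the signal bound in (R3). A \emph{piece} $\cP_\tau$ consists of the laws for which $\cS(0),U_1,\ldots,U_J$ and $\nabla g(\cdot,0)$ lie in prescribed cells. There are at most $n^{C_2}$ pieces, where $C_2$ does not depend on $b$.

Fix a representative law in each nonempty piece. Denote its subspaces by $\cS_\tau$ and $U_{\tau j}$, and put $\bP_\tau=\bP_{\cS_\tau}$. Let $\cG_\tau$ be the convex hull of the functions $x\mapsto g(\bP_\tau x,0)$ over the laws in $\cP_\tau$. With $A$ the density bound in (R1), call a law $Q$ on $\mB$ \emph{$\gamma$-admissible} if $Q\ge A^{-2}\mu_X$ on some set $\cE$ with $\mu_X(\cE)\ge1-\gamma$.

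\begin{prop}\label{p:sep}
There are constants $\gamma\in(0,1/2)$ and $c_1,C_3>0$ with the following property. Let $\delta=\|\bP_\tau-\bP_{\tau'}\|>0$, and let $X_1,\ldots,X_{n_0}$ be independent with a common $\gamma$-admissible law, where $n_0\ge C_3\delta^{-2}$. With probability at least $0.99$,
\[
\frac1{n_0}\sum_{i=1}^{n_0}\sum_{l=1}^H|u_l(X_i)-u'_l(X_i)|\ge c_1\delta\qquad\text{for all }u\in\cG_\tau,\ u'\in\cG_{\tau'}.
\]
\end{prop}

To use this separation we need substitutes for responses observed at $w=0$. Suppose that an index set $I$ and numbers $\widetilde Y_{il}$, $i\in I$, are computed from one block. We call them \emph{pseudo-responses of accuracy $\varepsilon$} for $(\tau,\tau')$ if the following hold under every law in $\cP_\tau\cup\cP_{\tau'}$.
\begin{description}
\item[(P1)] Given $I$, the $X_i$, $i\in I$, are independent with a common $\gamma$-admissible law.
\item[(P2)] There are a $\sigma$-field $\cF$, for which $I$ and $(X_i)_{i\in I}$ are measurable, and an event in $\cF$ of probability at least $0.9$, on which $|I|\ge c\varepsilon^{-2}$ and
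\[
\EE\Big(\Big[\frac1{|I|}\sum_{i\in I}\psi_i\{\widetilde Y_{il}-g_l(X_i,0)\}\Big]^2\ \Big|\ \cF\Big)\le C\varepsilon^2
\quad\text{for all $l$ and all }\psi\in[-1,1]^I.
\]
\end{description}

\subsection{Removing the neighbouring directions}

For a subspace $U$ and $0<r\le1$, let $\cV(U,r)$ be the space of functions of $\bP_Ux$, $x\in\mB$, that are piecewise polynomials of degree less than $s$ on a grid of side $r$ in $U$. Its dimension is at most $Cr^{-\dim U}$. By Taylor's theorem, every $u=u\circ\bP_U$ with $\|u\|_s\le C$ is uniformly within $Cr^s$ of this space. For a pair of pieces we use
\[
\cV=\sum_{j=1}^J\{\cV(U_{\tau j},b)+\cV(U_{\tau'j},b)\},\qquad \dim\cV\le Cb^{-D}.
\]
The dimension of this sum is governed by $D$, even when the subspaces together span $\mR^p$. Its summands can nearly cancel, however, and some points may have very high leverage. The next lemma removes them. It is a version for measures of the reweighting theorem of \citet{Cohen2015}.

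\begin{lemm}\label{l:weight}
Let $\cV\subset L^2(\mu_X)$ have dimension $M$, and let $0<\gamma<1$. There is a function $\omega:\mB\to[0,1]$ with $\mu_X(\omega<1)\le\gamma$ such that, for almost every $x$,
\[
\omega(x)v(x)^2\le\frac M\gamma\int\omega v^2\,d\mu_X\qquad\text{for all }v\in\cV.
\]
\end{lemm}

Take $\gamma$ from Proposition \ref{p:sep}, put $\cE=\{\omega=1\}$, and let the vector $\bm\varphi$ be an orthonormal basis of $\omega^{1/2}\cV$ in $L^2(\mu_X)$. From the first half of a block compute
\[
\Phi_i=\one(|W_i|\le b)\,\bm\varphi(X_i)\otimes\ell(W_i/b),\quad
\Gamma=\sum_{i\le N}\Phi_i\Phi_i^\top,\quad
\widehat\alpha_l=\Gamma^{-1}\sum_{i\le N}\Phi_i\,\omega(X_i)^{1/2}\one(Y_i=l).
\]
Here and below the inverse of a singular matrix is read as zero. From the second half take $I=\{i>N:|W_i|\le h,\ X_i\in\cE\}$ and
\begin{equation}\label{pseudo}
\Psi_i=\bm\varphi(X_i)\otimes\{\ell(W_i/b)-\ell(0)\},\qquad
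\widetilde Y_{il}=\one(Y_i=l)-\Psi_i^\top\widehat\alpha_l .
\end{equation}
The fit $\widehat\alpha_l$ is very noisy. It has a small bias, and its noise averages out in linear statistics.

\begin{prop}\label{p:pseudo}
If $C_1$ is large enough, \eqref{pseudo} gives pseudo-responses with the accuracy $\varepsilon$ in \eqref{uppar}.
\end{prop}

\begin{theo}\label{t:upper}
Assume \eqref{standing}, with the class defined by (R1)--(R4). Then
\[
R_n\{\cP(d,D)\}\le C\,\{(\log n)^2/n\}^{\rho(D)}.
\]
\end{theo}

\subsection{Independent predictors}

When $X$ and $W$ are independent, one kernel in $w$ removes the neighbouring directions for all $x$ at once, and $D$ plays no role.

\begin{theo}\label{t:ind}
Assume \eqref{standing}, with the class defined by (R1)--(R4). Then
\[
R_n\{\cP_{\rm ind}(d,D)\}\le C\,(\log n/n)^{s/(2s+q)}.
\]
\end{theo}

\section{Determination of the Minimax Exponent}

Theorems \ref{t:lower}--\ref{t:ind} immediately give the following.

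\begin{theo}\label{t:main}
Assume \eqref{standing}, with the classes defined by (R1)--(R4). Then
\[
R_n\{\cP_{\rm ind}(d,D)\}=n^{-s/(2s+q)+o(1)}.
\]
If $D\le2s$ or $s\le2+D/q$, and in particular whenever $s\le2$ or $q\le2$, then
\[
R_n\{\cP(d,D)\}=n^{-\rho(D)+o(1)}\qquad\text{and}\qquad R_n\{\cP_{\rm lin}(d,D)\}=n^{-\rho(D)+o(1)}.
\]
\end{theo}

Table \ref{tab} lists the exponent for $s=2$, the order of smoothness used by \citet{LTWY}. It is the same for $d=1,2,3,4$. As $D$ grows it tends to $1/(q+2)$, the exponent for Lipschitz functions, so the benefit of the second derivative disappears.

\begin{table}[h]
\centering
\caption{The minimax exponent $\rho(D)$ for $s=2$ and $d\le4$}\label{tab}
\medskip
\begin{tabular}{|c|cccc|}
\hline
 & $D\le4$ & $D=5$ & $D=10$ & $D\to\infty$\\
\hline
$q=1$ & $2/5$ & $7/18$ & $4/11$ & $1/3$\\
$q=2$ & $1/3$ & $9/28$ & $7/24$ & $1/4$\\
\hline
\end{tabular}
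\end{table}

\section{Discussions}

Without smoothness of the design, the structural dimension at a point does not determine how well the subspace at that point can be estimated. Even a single index can be polynomially harder to estimate when the nearby regressions have more than $2s$ indices.

Several questions remain. Our bounds determine the exponent and leave a subpolynomial gap. In the range $2s<D<q(s-2)$, which requires $s>2$ and $q\ge3$, we prove only Theorem \ref{t:lower}(a) and Theorem \ref{t:upper} for $\cP(d,D)$, and they do not match. The case $d>2s$ is not treated. Finally, our estimators use $d$, $D$ and the constants of the class, and they compare a very large number of pieces. They show what is attainable, and a practical adaptive version is still needed.

\section{Appendix}

\subsection{Regularity conditions}

Let $k_s=\lceil s\rceil-1$. The norm $\|u\|_s$ is the largest of the supremum norms of the derivatives of $u$ of order at most $k_s$ and the $(s-k_s)$-H\"older constants of its derivatives of order $k_s$. Fix $A>1$, $L\ge1$ and $0<\kappa\le c_0$, with $c_0$ from Proposition \ref{p:family}.
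\begin{description}
\item[(R1)] (The design) $(X,W)$ has a density with respect to $\mu$ that lies in $[1/A,A]$.
\item[(R2)] (Smoothness) $\|g_l\|_s\le L$ on $\mB\times[-1,1]^q$ for every $l$.
\item[(R3)] (The signal at $0$) $d(0)=d$, and $\max_l\sup_x|e^\top\nabla g_l(x,0)|\ge\kappa$ for every unit vector $e\in\cS(0)$.
\item[(R4)] (The neighbouring dimension) $d(w)\le D$ for every $w$.
\end{description}
The restrictions $L\ge1$ and $\kappa\le c_0$ serve only to put our examples in the class. The upper bound uses (R4) only near $0$.

We use two standard inequalities. First, the empirical law $Q_{n_0}$ of $n_0$ independent draws from $Q$ satisfies $\EE\sup|Q_{n_0}-Q|\le C(v/n_0)^{1/2}$ over a class of sets of VC dimension $v$ \citep[Theorem 8.3.23]{Vershynin2018}. Second, let $\Sigma$ be a sum of independent positive semidefinite matrices of order $r$, each of norm at most $R$, and let $\EE\Sigma$ have eigenvalues in $[m_-,m_+]$. Theorem 1.1 of \citet{Tropp2012} gives
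\begin{equation}\label{chernoff}
\pr\{\lambda_{\min}(\Sigma)\le m_-/2\}\le re^{-m_-/(8R)},\qquad
\pr(\|\Sigma\|\ge y)\le r2^{-y/R}\quad(y\ge6m_+).
\end{equation}

\subsection{The proofs of the main results}

\pf{Proposition \ref{p:family}}
By scaling, $\|\theta\|_s\le Cc_0$, and clearly $\|G-1/2\|_s\le Cc_0$. Small $c_0$ and $c'$ therefore give (R2) and $1/4\le g_1\le3/4$. At $w=0$,
\[
g_1(x,0)=\frac12+c_0\Big(x_1+t\varepsilon x_{d+1}+\sum_{i=2}^dx_i^2\Big),
\]
so $\cS(0)=\cS_t$. Let a unit vector $e\in\cS_t$ have coordinates $a_1,\ldots,a_d$ in the normalized defining basis of $\cS_t$. Then
\[
e^\top\nabla g_1(x,0)=c_0\Big\{a_1(1+t^2\varepsilon^2)^{1/2}+2\sum_{i=2}^da_ix_i\Big\}.
\]
Its largest absolute value on $\mB$ is at least $c_0$, which gives (R3). If $D=d$, the same formula for $g_1$ holds at every $w$ with $\varepsilon$ multiplied by the cutoff, so $d(w)=d$.

Let $D>d$ and $w\ne0$. Clearly $\cS(w)\subset\Span(e_1,\ldots,e_D)$. Suppose that a unit vector $v$ in the latter space is orthogonal to $\cS(w)$. Then $g_1(x+v/2,w)-g_1(x,w)=0$ for $\|x\|\le1/2$. This difference is the sum of an affine function of $x$, a difference of two values of $\eta$, and
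\[
c_0\sum_{a=1}^qw_a\sum_{i=1}^D\{(x_i+v_i/2)^{a+2}-x_i^{a+2}\}.
\]
The last polynomial has degree $a+1\ge2$, where $a$ is the largest index with $w_a\ne0$. By compactness in $(v,w/|w|)$, its uniform distance from the affine functions on $\{\|x\|\le1/2\}$ is at least $c|w|$. But $|\eta|\le qc'|w|$, which is a contradiction for small $c'$. \eop

\pf{Proposition \ref{p:moment}}
The bounds on $V$ and $\chi$ follow from $\nu K\le1$. Up to a constant factor, $\EE\{(-1)^Uu(U)\}$ is a finite difference of $u$ of order $K-1$. It vanishes when $u$ is a polynomial of degree at most $K-2$, which gives $\EE(V^k\chi)=0$ for $2\le k\le K$. The identity $\sum_{i=0}^r(-1)^i\binom ri(y+i)^{-1}=r!/\prod_{i=0}^r(y+i)$ gives
\[
\EE(V\chi)=\frac{(K-1)!\,(\nu^2/2)^{K-1}}{\prod_{i=0}^{K-1}(1+i\nu^2)}\ge(\nu^2/4)^{K-1}.
\]
Since $\EE V\le2$ and $\nu\le1/4$, we obtain $\beta\ge\nu^{3K}$. \eop

\pf{Proposition \ref{p:post}}
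Each $\eta_j$ is $\nu b_m^s$ times one of $q$ fixed smooth compactly supported functions of $(x'-c_\Delta,w)/b_m$. At each level the supports have bounded overlap. Hence $\eta=\sum_j\sigma_j\eta_j$ satisfies
\begin{equation}\label{etabound}
\|\eta\|_s\le C\nu\log n\to0,\qquad |\eta(x,w)|\le C\nu(\log n)\,b^{s-1}|w|,
\end{equation}
and Proposition \ref{p:family} applies. Next, $|\zeta_j|\le2c_0/(\beta\nu\Lambda)\le\nu$, and each point lies in $O(\log n)$ of the sets $T_j$. Thus $f$ and $f/F$ are $1+O(1/\log n)$ uniformly, which gives (R1).

For $|w|\le h$, the law of $X$ given $W=w$ is $\mu_X$. It is spherical, so (A1) holds. For $|w|>h$ we have $\cS(w)=\Span(e_1,\ldots,e_D)$, and $f(x,w)$ depends on $x$ only through $x'$. By symmetry the other coordinates have conditional mean zero, so (A1) holds again.

Under $\Pi_t^*$, the factor $F^n$ cancels the normalization of the design. The joint law of the parameters and the covariates thus has density proportional to $\prod_j\prod_if_j(Z_i)$ with respect to $\Pi_t\otimes\mu^{\otimes n}$. This density involves only the $(V_j,\xi_j)$, whose law does not depend on $t$. So the law of the covariates does not depend on $t$. The density also factorizes over $j$, which gives conditional independence and
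\[
\EE(\sigma_j\mid Z_1,\ldots,Z_n)=t\,\frac{\EE(V^{k_j}\chi)}{\EE(V^{k_j})}\cdot
\frac{\EE_\xi\big[\xi\prod_i\{1+\xi\zeta_j(Z_i)\}\big]}{\EE_\xi\big[\prod_i\{1+\xi\zeta_j(Z_i)\}\big]},
\]
where $\xi$ is a uniform sign. The first ratio vanishes if $2\le k_j\le K$. The second vanishes if $R_j$ contains no observation. In the remaining case $k_j=1$ and $Z_i\in R_j$, and the right side equals $t\beta\zeta_j(Z_i)$. \eop

\pf{Theorem \ref{t:lower}}
We have $\|\bP_{\cS_0}-\bP_{\cS_1}\|=\varepsilon/(1+\varepsilon^2)^{1/2}\ge\varepsilon/2$. Suppose that two priors are supported on laws with $\cS(0)=\cS_0$ and $\cS(0)=\cS_1$, and that the resulting laws of the sample are within $1/2$ in total variation. By the triangle inequality, the two Bayes risks of any estimator sum to at least $\varepsilon/4$. The minimax risk is then at least $\varepsilon/8$.

(a) Take the design $\mu$ and $g_1=G+t\theta$. Both laws lie in $\cP_{\rm lin}\cap\cP_{\rm ind}$, by Proposition \ref{p:family} and sphericity. The Kullback--Leibler divergence between the samples is at most $Cn\int\theta^2d\mu\le Cn\varepsilon^{2+q/s}$. Take $\varepsilon=cn^{-s/(2s+q)}$ and apply Pinsker's inequality.

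(b) Use the priors of Section \ref{s:hide}. By \eqref{lowpar},
\[
\varepsilon=\Lambda^{-1}(\nu/n)^{1/(q+2)}b^{q(s-1)/(q+2)}\ge n^{-\rho}\exp\{-C(K\log\log n+K^{-1}\log n)\},
\]
which is the stated order. It remains to show that the total variation distance tends to zero.

The covariates are a mixture of independent samples with densities at most $2$. We have $\mu(T_j)\le Cb_m^{D+q}$ and $\sum_j\mu(T_j)\le C\log n$. So the event $\mathcal A=\{k_j\le K\text{ for all }j\}$ satisfies
\[
\pr(\mathcal A^c)\le\sum_j\{2n\mu(T_j)\}^{K+1}\le Cn(\log n)(Cn^{-2/K})^K\to0.
\]

Call observation $i$ \emph{central} if $|W_i|\le h$. If $Z_i\in R_j$, call it \emph{isolated} when $k_j=1$ and \emph{crowded} when $k_j\ge2$. All other observations have $\theta(Z_i)=0$. The expected number of central observations is at most $2nh^q$. The expected number of crowded ones is at most
\begin{equation}\label{crowded}
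\sum_j4n^2\mu(R_j)\mu(T_j)\le C\sum_m nr_m^q\cdot nb_m^{D+q}
\le Cnh^q\sum_m2^{m\{q-(D+q)/(s-1)\}}\le Cnh^q\log n.
\end{equation}
The last step is the only use of $s\le2+D/q$.

Let $\mathbb P_t$ be the conditional law of the responses given the covariates. It is a mixture, over the posterior law of the signs, of products of Bernoulli laws. Define $\mathbb Q_t$ with the same mixing law, after two changes to the success probabilities. For a central observation use $G(Z_i)$. For a crowded observation use $g_1(Z_i)-t\theta(Z_i)$. All probabilities remain in $[1/4,3/4]$. By \eqref{lowpar} and \eqref{etabound}, each changes by at most $hb^{s-1}$. Joint convexity of the divergence and \eqref{crowded} give
\[
\EE\,\mathrm{KL}(\mathbb P_t,\mathbb Q_t)\le Cnh^q(\log n)(hb^{s-1})^2=C/\log n .
\]

We claim that $\mathbb Q_0=\mathbb Q_1$ on $\mathcal A$. Under $\mathbb Q_t$, the sign $\sigma_j$ affects observation $i$ only if $Z_i\in T_j$. If $i$ is isolated and $Z_i\in R_j$, then $\sigma_j$ therefore occurs in the $i$th factor of the likelihood alone, and that factor is affine in $\sigma_j$. By Proposition \ref{p:post}, integrating out $\sigma_j$ replaces $\sigma_j\eta_j(Z_i)$ by $-t\theta(Z_i)$, which cancels the rotation. After this is done for every isolated observation, no success probability depends on $t$. The remaining signs are independent and uniform for both values of $t$. This proves the claim.

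The covariates have the same law under both priors. By Pinsker's inequality, the total variation distance between the two laws of the sample is at most $\pr(\mathcal A^c)+C(\log n)^{-1/2}\to0$. \eop

\pf{Proposition \ref{p:sep}}
For a law in $\cP_\tau$, put $\bP=\bP_{\cS(0)}$. Then $\nabla g_l(x,0)=\bP\nabla g_l(\bP x,0)$ and $\|\bP-\bP_\tau\|\le n^{-s}$. The gradient of $g_l(\bP_\tau x,0)$ thus differs from $\nabla g_l(x,0)$ by $o(1)$, uniformly. It follows that every $u\in\cG_\tau$ satisfies $u=u\circ\bP_\tau$ and $\|u_l\|_s\le C$, and has gradients within $\kappa/2$ of those of the representative. By (R3),
\begin{equation}\label{signal}
\max_l\sup_x|e^\top\nabla u_l(x)|\ge\kappa/2\qquad\text{for every unit }e\in\cS_\tau.
\end{equation}

As $\cS_\tau$ and $\cS_{\tau'}$ have the same dimension, there is a unit vector $v\perp\cS_{\tau'}$ with $\|\bP_\tau v\|=\delta$. Put $e=\bP_\tau v/\delta$. For $u\in\cG_\tau$ and $u'\in\cG_{\tau'}$,
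\[
v^\top\nabla(u_l-u_l')=\delta\,e^\top\nabla u_l .
\]
By \eqref{signal} and equicontinuity of the gradients, there are an index $l$ and a cube in $\mB$ on which $|e^\top\nabla u_l|\ge\kappa/4$. The cube can be taken to have a fixed side $r_0>0$ and an edge parallel to $v$. On each segment of the cube parallel to $v$, the set where $|u_l-u'_l|<\kappa r_0\delta/16$ has length at most $r_0/2$. Hence there are constants $c_2>0$ and $\gamma\in(0,1/2)$ with
\[
\mu_X(|u_l-u'_l|\ge3c_2\delta)\ge2\gamma .
\]

For $r=(c\delta)^{1/s}$ with $c$ small, $u_l-u'_l$ is uniformly within $c_2\delta$ of some $\tilde v\in\cV(\cS_\tau,r)+\cV(\cS_{\tau'},r)$. This space has dimension at most $C\delta^{-d/s}\le C\delta^{-2}$, because $d\le2s$. As $\tilde v$ ranges over the space, each set $\{|\tilde v|\ge2c_2\delta\}$ is a union of two half-spaces in the coordinates of a basis. These sets therefore have VC dimension at most $C\delta^{-2}$.

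For our $\tilde v$, the set has probability at least $A^{-2}\gamma$ under a $\gamma$-admissible law. If $C_3$ is large, then with probability $0.99$ all empirical frequencies in the class are within $A^{-2}\gamma/2$ of their means. In that case $|u_l-u'_l|\ge c_2\delta$ at a fraction at least $A^{-2}\gamma/2$ of the sample, for all $u$ and $u'$ at once. Take $c_1=c_2A^{-2}\gamma/2$. \eop

\pf{Lemma \ref{l:weight}}
Fix a basis $\mathbf v$ of $\cV$. For a positive weight $\omega$ put
\[
k_\omega(x)=\mathbf v(x)^\top\Big(\int\omega\,\mathbf v\mathbf v^\top d\mu_X\Big)^{-1}\mathbf v(x)=\sup_{v\ne0}\frac{v(x)^2}{\int\omega v^2d\mu_X}.
\]
Then $\int\omega k_\omega\,d\mu_X=M$. Let $\omega_0=1$ and $\omega_{r+1}=\min\{1,M/(\gamma k_{\omega_r})\}$. These weights are positive. They decrease in $r$ by induction, since decreasing $\omega$ increases $k_\omega$. On $\{\omega_{r+1}<1\}$ we have $\omega_rk_{\omega_r}\ge\omega_{r+1}k_{\omega_r}=M/\gamma$, so this set has measure at most $\gamma$. The sets increase with $r$, so $\omega=\lim_r\omega_r$ satisfies $\mu_X(\omega<1)\le\gamma$. Finally, let $r\to\infty$ in $\omega_{r+1}(x)v(x)^2\le(M/\gamma)\int\omega_rv^2d\mu_X$. \eop

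\pf{Proposition \ref{p:pseudo}}
The set $\cE$ is not random. By (R1), the law of $X$ given $\{|W|\le h,X\in\cE\}$ is $\gamma$-admissible, so (P1) holds. Let $\cF$ be generated by all the covariates in the block.

We first record an interpolation bound. The Taylor remainder of $g_l(x,\cdot)$ at $0$ is $O(|w|^s)$ and vanishes at the node $t_1=0$. Also $|\ell_j(t)|\le C|t|$ for $j\ge2$ and $|t|\le1$. Therefore
\begin{equation}\label{interp}
\Big|g_l(x,w)-\sum_j\ell_j(w/b)\,g_l(x,bt_j)\Big|\le C|w|\,b^{s-1}\qquad(|w|\le b).
\end{equation}
Suppose that the law lies in $\cP_\tau$; the case $\tau'$ is the same. Then $g_l(x,bt_j)$ is within $Cn^{-s}\le Cb^s$ of $g_l(\bP_{U_{\tau j}}x,bt_j)$. It is hence within $Cb^s$ of some $v_j\in\cV$. Let $\alpha_l$ collect the coefficients of $\omega^{1/2}v_1,\ldots,\omega^{1/2}v_J$ in the basis $\bm\varphi$. By \eqref{interp}, almost surely,
\begin{align}
\omega(X_i)^{1/2}g_l(Z_i)&=\Phi_i^\top\alpha_l+O(b^s)&&(i\le N,\ |W_i|\le b),\label{fit1}\\
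g_l(Z_i)-g_l(X_i,0)&=\Psi_i^\top\alpha_l+O(\varepsilon)&&(i\in I).\label{fit2}
\end{align}
In \eqref{fit2} we used $\omega(X_i)=1$, $\|\ell(W_i/b)-\ell(0)\|\le Ch/b$ and $(h/b)b^s=\varepsilon$.

By Lemma \ref{l:weight}, $\|\bm\varphi\|^2\le Cb^{-D}$. By (R1) and orthonormality, the eigenvalues of $\EE\Phi_i\Phi_i^\top$ lie in $[cb^q,Cb^q]$, and
\begin{equation}\label{psimom}
\big\|\EE\{\one(i\in I)\Psi_i\Psi_i^\top\}\big\|\le Ch^q(h/b)^2.
\end{equation}
These constants do not depend on $C_1$. Since $Nb^{D+q}\ge C_1\log N$, the bounds \eqref{chernoff} and binomial concentration show that, for large $C_1$, with probability tending to one,
\begin{align}
&\lambda_{\min}(\Gamma)\ge cNb^q,\qquad \#\{i\le N:|W_i|\le b\}\le CNb^q,\label{ev1}\\
&\Big\|\sum_{i\in I}\Psi_i\Psi_i^\top\Big\|\le CNb^q,\qquad |I|\ge cNh^q=c\varepsilon^{-2}.\label{ev2}
\end{align}

Put $\bar\alpha_l=\EE(\widehat\alpha_l\mid\cF)$, which depends only on the first half of the block. The vector $\bar\alpha_l-\alpha_l$ is the least squares coefficient of the remainders in \eqref{fit1}. So on \eqref{ev1},
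\[
\|\bar\alpha_l-\alpha_l\|^2\le\frac{CNb^q\,b^{2s}}{\lambda_{\min}(\Gamma)}\le Cb^{2s}.
\]
Condition on the first half, and apply \eqref{psimom} and Markov's inequality. Outside a further event in $\cF$ of probability $0.01$,
\[
\sum_l\sum_{i\in I}\{\Psi_i^\top(\bar\alpha_l-\alpha_l)\}^2\le CNh^q\varepsilon^2 .
\]
With \eqref{fit2}, \eqref{ev2} and the Cauchy--Schwarz inequality, this bounds the conditional bias in (P2) by $C\varepsilon$.

For the variance, the two halves are independent given $\cF$, and $\mathrm{Cov}(\widehat\alpha_l\mid\cF)\preceq\Gamma^{-1}$. Hence, for every $\psi\in[-1,1]^I$,
\[
\mathrm{Var}\Big(\sum_{i\in I}\psi_i\widetilde Y_{il}\ \Big|\ \cF\Big)
\le|I|+\frac{\|\sum_{i\in I}\psi_i\Psi_i\|^2}{\lambda_{\min}(\Gamma)}
\le|I|+|I|\,\frac{\|\sum_{i\in I}\Psi_i\Psi_i^\top\|}{\lambda_{\min}(\Gamma)}\le C|I| .
\]
Dividing by $|I|^2$ and using \eqref{ev2} proves (P2). \eop

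\pf{Theorem \ref{t:upper}}
Consider a pair of pieces with $\delta=\|\bP_\tau-\bP_{\tau'}\|\ge C_4\varepsilon$, where $C_4$ is large. Form their pseudo-responses in one block. On the event in (P2) we have $|I|\ge C_3\delta^{-2}$. So, under any law in $\cP_\tau\cup\cP_{\tau'}$, that event and the conclusion of Proposition \ref{p:sep} hold together with probability at least $0.89$.

Evaluation at $(X_i)_{i\in I}$ then maps $\cG_\tau$ and $\cG_{\tau'}$ to convex sets at $\ell^1$-distance at least $c_1\delta|I|$. By the separation theorem there are $\psi_{il}\in[-1,1]$ and a number $y_0$ such that
\[
\frac1{|I|}\sum_{i,l}\psi_{il}u_l(X_i)\ge y_0+\frac{c_1\delta}3\quad(u\in\cG_\tau),\qquad
\frac1{|I|}\sum_{i,l}\psi_{il}u'_l(X_i)\le y_0-\frac{c_1\delta}3\quad(u'\in\cG_{\tau'}).
\]
The margins leave room to take $(\psi,y_0)$ rational. We take the first such choice in a fixed enumeration, which depends only on $I$ and $(X_i)_{i\in I}$. The block votes for $\tau$ if $|I|^{-1}\sum_{i,l}\psi_{il}\widetilde Y_{il}\ge y_0$, and for $\tau'$ otherwise. If there is no such $(\psi,y_0)$, it votes arbitrarily.

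Under a law in $\cP_\tau$, the function $g(\cdot,0)$ is uniformly within $Cn^{-s}\le C\varepsilon$ of $\cG_\tau$, and likewise for $\tau'$. By (P2) and Chebyshev's inequality, the vote is wrong with probability at most $0.11+C/C_4^2\le1/4$.

Let the number of blocks be the smallest odd integer above $8(C_2+1)\log n$, and decide each pair by majority. By Hoeffding's inequality, the true piece $\tau$ loses a given comparison with probability at most $n^{-C_2-1}$. It therefore wins all its comparisons with probability at least $1-1/n$. Let $\widehat\tau$ be the first piece that loses no comparison, or an arbitrary piece if there is none. When $\tau$ wins all its comparisons, $\|\bP_{\widehat\tau}-\bP_\tau\|<C_4\varepsilon$. Thus
\[
\EE\|\bP_{\widehat\tau}-\bP_{\cS(0)}\|\le C_4\varepsilon+n^{-s}+n^{-1}\le C\varepsilon .
\]
Finally, $\rho=(D_*+qs)/\{(q+2)(D_*+q)\}$, so
\[
\varepsilon=N^{-1/(q+2)}b^{q(s-1)/(q+2)}\le C(\log N/N)^\rho\le C\{(\log n)^2/n\}^\rho .
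\]
\eop

\pf{Theorem \ref{t:ind}}
Form the pieces of Section \ref{s:pieces} within $\cP_{\rm ind}(d,D)$. By the preceding proof, it suffices to give pseudo-responses of accuracy $\varepsilon=h^s=(Nh^q)^{-1/2}$, where now $h=N^{-1/(2s+q)}$. Put
\[
\Gamma_0=h^{-q}\,\EE\{\one(|W|\le h)\,\ell(W/h)\ell(W/h)^\top\}.
\]
By (R1) its eigenvalues lie in $[c,C]$. Its empirical version $\widehat\Gamma_0$, computed from the first half of the block, satisfies $\EE\|\widehat\Gamma_0-\Gamma_0\|^2\le C\varepsilon^2$. So $\|\widehat\Gamma_0-\Gamma_0\|\le C\varepsilon$ with probability at least $0.99$, and we work on this event. Take $I=\{N+1,\ldots,2N\}$ and
\[
a(w)=h^{-q}\one(|w|\le h)\,\ell(0)^\top\widehat\Gamma_0^{-1}\ell(w/h),\qquad \widetilde Y_{il}=a(W_i)\one(Y_i=l).
\]
Property (P1) follows from (R1), and $|I|=N\ge\varepsilon^{-2}$.

Let $\cF$ be generated by the first half of the block and by $(X_i)_{i\in I}$. Since $X\indep W$, each $W_i$ with $i\in I$ keeps its marginal law given $\cF$. Write $\mathbf g_i=\{g_l(X_i,ht_j)\}_{j\le J}$. By \eqref{interp} with $h$ in place of $b$,
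\[
\EE(\widetilde Y_{il}\mid\cF)=\ell(0)^\top\widehat\Gamma_0^{-1}\Gamma_0\,\mathbf g_i+O(h^s)=g_l(X_i,0)+O(\varepsilon).
\]
Given $\cF$, the $\widetilde Y_{il}$ are independent over $i$, with variances at most $Ch^{-q}$. The conditional variance in (P2) is therefore at most $C/(Nh^q)=C\varepsilon^2$. \eop

\end{document}
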